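# Knowledge Distillation Doubles the Effective Precision of Compressed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation shrinks the noise neighborhood of SGD, but so does a smaller learning rate. We ask whether a teacher can do something that tuning cannot, and answer this question for students whose weights are compressed after every step. We prove that, for every unbiased compression scheme with $b$ bits per weight and every step-size schedule, training from noisy labels leaves a squared error of order at least $2^{-b}$. The same number of bits can represent the solution with error of order $4^{-b}$, and distillation from an accurate teacher attains this accuracy. For a Gaussian least-squares problem, we determine the optimal error up to absolute constants, as a function of the bit budget, the distillation weight and the teacher's error. We also study self-distillation with stochastic rounding in which the teachers are themselves trained in low precision. On the same problem, the error stays of order $2^{-b}$ if the distillation weight is fixed within each generation, and the optimal order is exactly $2^{-3b/2}$ if it may vary.

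## 1 Introduction

In knowledge distillation (KD) [1], a student model is trained on a mixture of the true labels and a teacher's predictions. One of its main uses is to train students with compressed weights [2].

Safaryan, Peste and Alistarh [3] interpreted KD as *partial variance reduction*. In their bounds, the factor $\gamma$ that the step size contributes to the neighborhood of SGD becomes $\min(\gamma,\mathcal O(f(\theta)-f^*))$, where $\theta$ is the teacher. Without compression, this improvement saves time, but the same accuracy can be reached by lowering $\gamma$.

They also analyze a student that passes through an unbiased compressor after each step. Here their bound has a second term, due to compression, which grows as $\gamma$ decreases. This suggests that a compressed student might need its teacher. An upper bound cannot establish this, because a better compressor or schedule might remove the conflict between the two terms. We therefore ask:

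> *Can any unbiased compressor and step-size schedule replace the teacher of a compressed student? If not, how many bits is the teacher worth?*

### 1.1 Contributions

We show that the teacher cannot be replaced, and that it is worth half of the bits.

Our main result is a lower bound for **all unbiased compressors** with a given bit budget (Theorem 1). It allows vector quantization, variable-length codes, shared randomness, and codebooks that change at every step. It holds in every dimension, at every iteration and for every schedule, and does not require convexity. The earlier lower bounds for SGD with quantized weights that we know of fix the rounding rule or a model of its noise.

We complement it with upper bounds for distillation (Theorem 2), and obtain matching bounds in a Gaussian model (Theorem 3). We then determine how much of the gain survives when no high-precision teacher is available (Theorem 4).

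### 1.2 Results Overview

Consider estimating a Gaussian mean by SGD with $b$ bits per weight. With the noise level and the scale of the solution fixed, the best squared error per coordinate is as follows.

| Supervision | Error | The lower bound covers |
|---|---|---|
| Labels only | $\Theta(2^{-b})$ | all unbiased compressors |
| Teachers trained on the same grid, one distillation weight per generation | $\Theta(2^{-b})$ | stochastic rounding |
| Teachers trained on the same grid, varying distillation weight | $\Theta(2^{-3b/2})$ | stochastic rounding |
| An accurate teacher | $\Theta(2^{-2b})$ | all compressors |

Thus a distilled student with $b$ bits matches the best label-trained student with $2b$ bits, up to an additive constant in the number of bits.

## 2 Related Work

**Distillation and SGD.** We use the iteration of [3], which builds on gradient descent with compressed iterates [4]. For an optimal teacher, Theorem 4 of [3] already gives a neighborhood proportional to the compression variance. The missing part of the separation was a lower bound without the teacher. Later work studies SGD with Bayesian teachers [5] and the statistical efficiency of distillation [6]. Mirzadeh et al. [7] introduced teacher assistants to address large capacity gaps.

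**Low-precision SGD.** Stochastic rounding to a grid of spacing $\delta$ has an $\mathcal O(\delta)$ neighborhood [8, 9]. Our upper bounds use the rounding estimate from these works.

The closest result to Theorem 1 is due to Yang et al. [10, Theorem 3]. They prove an asymptotic $\Omega(\sigma\delta)$ bound for stochastic rounding on a one-dimensional quadratic with Gaussian noise and a constant step size. They also show that a high-precision running average doubles the effect of each bit. Wang and Mahoney [11] give matching risk bounds for stochastic rounding under deterministic schedules. Other methods reduce the error through extra state, such as a high-precision offset [12] or a momentum buffer [13].

**Information constraints.** Lower bounds for compressed gradients [14, 15] restrict the messages that the optimizer receives, rather than the model that it stores. Losing half of the bits is a known phenomenon in finite-memory estimation. Leighton and Rivest [16] showed that a time-invariant machine with $S$ states estimates the bias of a coin with optimal squared error $\Theta(1/S)$. Our bound is multidimensional and assumes unbiasedness in place of time invariance. Its main external ingredient is a transport inequality of Fathi [17].

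## 3 Distillation with Compressed Iterates

### 3.1 Background

Let $f(x)=\mathbb E f_\xi(x)$ on $\mathbb R^d$, with minimizer $x^*$. Following [3], we study

$$
x^{t+1}=\mathcal C_t(x^t-\gamma_t g^t),\qquad g^t=\nabla f_{\xi_t}(x^t)-\lambda\nabla f_{\xi_t}(\theta). \tag{1}
$$

The samples or mini-batches $\xi_t$ are drawn independently. The initial point $x^0$ and the step sizes $\gamma_t\ge0$ are deterministic. The weight $\lambda=0$ gives training from labels. For least squares and linear softmax classification, $g^t$ is exactly the gradient of the distillation loss [3, Proposition 1], so the student only needs the teacher's outputs.

Our running example is the **Gaussian mean problem**

$$
f_\xi(x)=\tfrac12\|x-\xi\|^2,\qquad \xi\sim\mathcal N(x^*,\sigma^2I). \tag{2}
$$

This is least squares with a constant input, and $g^t=x^t-\lambda\theta-(1-\lambda)\xi_t$.

### 3.2 Counting bits

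Step $t$ may use a private random seed and a public seed $s_{t+1}$, both independent of everything generated before them. Write $S_t=(s_1,\dots,s_t)$. Let $\mathcal F_t$ contain the problem, the teacher, and all randomness used to produce $x^t$. We assume that iterates and gradients have finite second moments.

**Assumption 1 (Unbiased $b$-bit compression).** The iterate $x^{t+1}$ is a function of $\mathcal F_t$, $g^t$ and the two fresh seeds. For every $t$,

$$
\mathbb E[x^{t+1}\mid\mathcal F_t,g^t]=x^t-\gamma_tg^t,\qquad H(x^t\mid S_t)\le bd\ \text{ bits}.
$$

The entropy condition holds whenever $x^t$ has a prefix code of expected length $bd$, given the public seeds. Public rotations, masks and dithers are therefore free. Data-dependent scales and offsets count toward the budget.

The basic example is **stochastic rounding** $Q_\delta$. It independently rounds each coordinate to one of its two neighbors in $\delta\mathbb Z$, preserving the mean. If the iterates have bounded second moments, it satisfies Assumption 1 with $\delta=\Theta(2^{-b})$, by inequality (7) in Appendix A.

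## 4 A Lower Bound for All Unbiased Compressors

### 4.1 Setup and assumptions

A codebook could contain any one solution exactly, so a general lower bound must average over solutions. We measure their uncertainty by the entropy power

$$
\mathrm{EP}(Y)=\frac{e^{2h(Y)/d}}{2\pi e},
$$

where $h$ is differential entropy in nats. For example, $\mathcal N(0,\rho^2I)$ has entropy power $\rho^2$.

We say that a centered random vector $\zeta$ has **spread at least $\sigma$** if it can be coupled with a vector $\zeta'$ such that $\mathbb E[\zeta\mid\zeta']=\zeta'$ and $\mathrm{EP}(\zeta')\ge\sigma^2$. For continuous noise one can take $\zeta'=\zeta$. Discrete noise is also covered. For instance, the uniform law on $\{\pm s\}^d$ has spread at least $s\sqrt{2/(\pi e)}$, with $\zeta'$ uniform on $[-s,s]^d$.

**Assumption 2 (Unknown target and noisy gradients).** There is an $\mathcal F_0$-measurable target $z$ with finite second moment and $\mathrm{EP}(z)\ge\rho^2>0$. Almost surely, $\bar g^t=\mathbb E[g^t\mid\mathcal F_t]$ satisfies

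$$
\|\bar g^t\|\le L\|x^t-z\|,
$$

and the conditional law of $g^t-\bar g^t$ given $\mathcal F_t$ has spread at least $\sigma$.

For training from labels we take $z=x^*$. The displayed inequality then holds for every $L$-smooth objective. The noise may depend on both the iterate and the problem, as in the following example.

**Proposition 1 (See Appendix B.3).** Consider linear regression with half the squared loss, inputs $a\sim\mathcal N(0,I)$, and labels $\langle a,z\rangle+e$, where $e\sim\mathcal N(0,s^2)$ is independent of $a$. With mini-batches of size $n$, the conditions on $g^t$ in Assumption 2 hold with $L=1$ and $\sigma=s/(2\sqrt n)$.

### 4.2 Half of the bits are lost

**Theorem 1 (See Appendix B).** Let Assumptions 1 and 2 hold. For every step-size schedule and every $T\ge0$,

$$
\frac1d\,\mathbb E\|x^T-z\|^2\ \ge\ \max\left\{\rho^24^{-b},\ \frac1{16}\min\left(\rho^2,\ \frac{\sigma\rho}{L}\,2^{-b}\right)\right\}.
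$$

If $\sum_t\gamma_t=\infty$, then also

$$
\limsup_{T\to\infty}\frac1d\,\mathbb E\|x^T-z\|^2\ \ge\ \frac{\sigma\rho}{2L}\,2^{-b}.
$$

*Proof overview.* One cannot simply bound the compression error of each step from below. A scheme can keep spare bits, spend them on a few almost exact steps, and then compress coarsely. We use a potential that accounts for such strategies.

*Part 1 (The potential).* Let $V_t=\mathbb E\|x^t-z\|^2$ and

$$
D_t=\sup_Y\ \mathbb E\langle x^t,Y-z\rangle. \tag{3}
$$

The supremum is over all couplings in which $Y$ has the law of $z$ and is independent of $S_t$. We have $0\le D_t\le V_t/2$. Unbiased compression preserves inner products with any previously chosen $Y$, in expectation.

*Part 2 (Noise increases the potential).* The iterate reveals at most $bd$ bits about $Y$. Given the iterate, $Y$ therefore retains randomness at scale $\rho2^{-b}$. We couple this randomness with the next gradient noise, without changing the joint law of $Y$ and the iterate. This yields

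$$
D_{t+1}\ge D_t+\gamma_t\left(d\sigma\rho\,2^{-b}-2LV_t\right). \tag{4}
$$

*Part 3 (Small error cannot persist).* While $V_t$ is small, (4) forces $D_t$ to grow, which eventually contradicts $D_t\le V_t/2$. Applying this to the last part of the schedule bounds the last iterate. ∎

- **Why the step size does not help.** The usual noise term of SGD is quadratic in $\gamma_t$, so smaller steps suppress it relative to the drift. In (4), both terms are linear in $\gamma_t$.

- **The role of the batch size.** In Proposition 1, the spread scales as $n^{-1/2}$. Reaching error $\mathcal O(4^{-b})$ from labels therefore requires mini-batches of size $\Omega(4^b)$.

## 5 Distillation Recovers the Lost Bits

### 5.1 Convergence with stochastic rounding

Write $B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Assumption 3 (Two-point expected smoothness).** For all $x,y$,

$$
\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le2\mathcal L\,B(x,y).
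$$

This holds if each $f_\xi$ is convex and $\mathcal L$-smooth. It also holds in the setting of Proposition 1, with $\mathcal L=1+(d+1)/n$.

We measure error by $R(x)=B(x^*,x)$, which equals $f(x)-f(x^*)$ for quadratics. The $\mu$-strong quasi-convexity assumed in [3] is the inequality $R(x)\ge\frac\mu2\|x-x^*\|^2$. Let $\sigma_*^2=\mathbb E\|\nabla f_\xi(x^*)\|^2$ and $\sigma_1=\mathbb E\|\nabla f_\xi(x^*)\|_1$.

**Theorem 2 (See Appendix C.1).** Let Assumption 3 hold. Run (1) with $\mathcal C_t=Q_\delta$, $x^0\in\delta\mathbb Z^d$, a constant step $0<\gamma\le1/(4\mathcal L)$ and $\lambda\in[0,1]$. Set

$$
N(\lambda)=\lambda R(\theta)+\gamma(1-\lambda)^2\sigma_*^2+\frac{(1-\lambda)\delta\sigma_1}{2}+\frac{\delta^2d\mathcal L}{4}.
$$

Then

$$
\frac1T\sum_{t<T}\mathbb E R(x^t)\le\frac{\|x^0-x^*\|^2}{2\gamma T}+N(\lambda).
$$

If $f$ is also $\mu$-strongly quasi-convex, then

$$
\mathbb E\|x^t-x^*\|^2\le(1-\gamma\mu)^t\|x^0-x^*\|^2+\frac{2N(\lambda)}{\mu}.
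$$

The first-order rounding term carries the factor $1-\lambda$, so the teacher reduces compression noise as well as sampling noise. In contrast to the bound in [3], the coarseness of the compressor is unrestricted, and the neighborhood does not grow as $\gamma\to0$. For $\lambda=0$, the theorem is a variant of the bound in [9].

The second-order neighborhood also holds for the exact distillation loss of a non-linear model. Let $K_\xi(x)\ge0$ be the divergence between the teacher's and the student's predictions, and let $K=\mathbb EK_\xi$.

**Proposition 2 (See Appendix C.2).** Suppose that each $K_\xi$ is $\mathcal L$-smooth and that $\|\nabla K\|^2\ge2\mu K$ for some $0<\mu\le\mathcal L$. For $x^0\in\delta\mathbb Z^d$ and $0<\gamma\le\mu/(2\mathcal L^2)$, the iterates $x^{t+1}=Q_\delta(x^t-\gamma\nabla K_{\xi_t}(x^t))$ satisfy

$$
\mathbb EK(x^t)\le(1-\gamma\mu)^tK(x^0)+\frac{\delta^2d\mathcal L^3}{4\mu^2}.
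$$

### 5.2 Matching bounds

**Theorem 3 (See Appendix C.3).** Consider (2) with $x^*\sim\mathcal N(0,\rho^2I)$ and $x^0=0$. Let $\theta=x^*+e$, where $e$ is independent of $x^*$ and $\varepsilon=\mathbb E\|e\|^2/d\le\rho^2$. Suppose that $b\ge3$ and $0<\sigma\le\rho2^b$. For every $\lambda\in[0,1]$,

$$
\inf\ \frac1d\,\mathbb E\|x^T-x^*\|^2=\Theta\left(\lambda^2\varepsilon+(1-\lambda)\sigma\rho\,2^{-b}+\rho^24^{-b}\right),
$$

with absolute constants. The infimum is over all horizons, schedules and compressors satisfying Assumption 1. Stochastic rounding with a constant step attains this order.

Moreover, take $\lambda=0$ and restrict to schedules with $\sum_t\gamma_t=\infty$. As $b\to\infty$, the best value of $\limsup_T\mathbb E\|x^T-x^*\|^2/d$ lies between $\frac12\sigma\rho2^{-b}$ and $(\sqrt e+o(1))\sigma\rho2^{-b}$.

- **The value of a teacher.** Optimizing over $\lambda$ gives
$$
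\Theta\left(\min(\sigma\rho2^{-b},\varepsilon)+\rho^24^{-b}\right).
$$
This has the form of partial variance reduction, with $2^{-b}$ in the role of the step size. The step size has already been optimized, so the gain cannot be obtained by further tuning.

- **Better compressors help little.** Without a teacher, the long-run error of stochastic rounding is asymptotically within a factor $2\sqrt e<3.3$ of that of any unbiased scheme.

- **Capacity gaps and teacher assistants.** In Proposition 1, take $z=x^*\sim\mathcal N(0,\rho^2I)$ and add a term $\langle a',u\rangle$ to the labels. Here $u\ne0$ is fixed, and $a'$ consists of independent standard Gaussian features that only the teacher sees. Even with the Bayes-optimal teacher, the student faces Gaussian label noise of variance at least $\|u\|^2$. Its error is $\Omega(2^{-b})$ for every $\lambda\in[0,1]$. In contrast, an uncompressed assistant with the student's features can approach $x^*$ arbitrarily well. Distilling from it gives $\mathcal O(4^{-b})$ by Theorem 2, for fixed $d$ and $n$. The assistant thus improves on direct distillation by an unbounded factor as $b\to\infty$.

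## 6 Self-Distillation without a High-Precision Teacher

Can low-precision training produce its own accurate teacher over many generations?

Consider (2) with a fixed $x^*$ and stochastic rounding, starting from $\theta^0\in\delta\mathbb Z^d$. Generation $m$ uses $\theta^{m-1}$ as both its teacher and its initial point. It performs finitely many steps of (1), with deterministic step sizes $\gamma_t\in[0,1]$ and weights $\lambda_t\in[0,1]$. Its last iterate is $\theta^m$. Lengths and schedules may differ between generations.

**Theorem 4 (See Appendix D).** Let $\delta\le\sigma$. Fix a coordinate $i$ and write $v_m=\mathbb E(\theta^m_i-x_i^*)^2$.

(a) If the weight is constant within each generation, then $v_m\ge\min(v_0,\ \sigma\delta/48)$ for all $m$.

(b) For arbitrary schedules, $v_m\ge\min(v_0,\ \sigma^{1/2}\delta^{3/2}/200)$ for all $m$.

(c) There is a schedule, depending only on $\delta/\sigma$, for which $\limsup_m v_m\le2\sigma^{1/2}\delta^{3/2}$.

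The schedule in (c) trains on labels and ends each generation with one large step of pure distillation. This implements a Lookahead update [18] through the distillation loss.

Part (b) shows that its exponent cannot be improved. Suppose that a generation moves the mean a fraction $W$ of the way to $x^*$. We show that its expected absolute displacement is then $\Omega(W\sqrt{\sigma\delta})$. The displacement lies on the grid, so its second moment is at least $\delta$ times as large. Balancing this cost against the contraction $2Wv_{m-1}$ gives the exponent $3/2$.

## 7 Discussion and Future Work

For a compressed student, distillation changes the accuracy that SGD can reach, however long it runs. Noisy labels let it use half of its bits, while an accurate teacher lets it use all of them. In the setting of Theorem 4, teachers trained at the student's own precision let it use three quarters.

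We do not know whether the exponent $3/2$ is optimal over all unbiased compressors, or whether it is attainable for general ill-conditioned losses. The exact asymptotic constant in Theorem 3 also remains open.

# Appendix

## A Basic Facts and Inequalities

**Rounding.** A number at distance $r\in[0,\delta]$ from a neighboring grid point has rounding variance $r(\delta-r)$. Hence, for $x\in\delta\mathbb Z^d$ and $v\in\mathbb R^d$,

$$
\mathbb E\|Q_\delta(x+v)-x-v\|^2\le\min\left(\delta\|v\|_1,\ d\delta^2/4\right). \tag{5}
$$

**Entropy.** Gaussians maximize entropy at a given second moment, so

$$
\mathbb E\|Y\|^2\ge d\,\mathrm{EP}(Y). \tag{6}
$$

Let $x$ take values in $\delta\mathbb Z^d$. Adding an independent uniform vector on $[-\delta/2,\delta/2]^d$ and applying (6) gives, in bits,

$$
H(x)\le\frac d2\log_2\left[2\pi e\left(\frac{\mathbb E\|x\|^2}{d\delta^2}+\frac1{12}\right)\right]. \tag{7}
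$$

**Transport.** For laws $P,Q$ with finite second moments, let $M(P,Q)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over their couplings. The maximizers are the optimal couplings for quadratic cost. They can be selected measurably when $P$ and $Q$ depend measurably on a parameter [19, Corollary 5.22].

Fathi's inequality [17, Theorem 1.1, in the form of equation (2) there] states that, if $P$ is centered, then

$$
h(P)+h(Q)\le d\ln(2\pi)+M(P,Q). \tag{8}
$$

**Lemma 1.** If $P$ has spread at least $\sigma$, then $M(P,Q)\ge d\sigma\sqrt{\mathrm{EP}(Q)}$.

*Proof.* The independent coupling handles the case where the right side is zero. Otherwise, take $(\zeta,\zeta')$ as in the definition of spread and let $Y\sim Q$. Put $k=\sqrt{\mathrm{EP}(\zeta')\mathrm{EP}(Y)}$. Then $h(\zeta')+h(Y/k)=d\ln(2\pi e)$.

Since $\zeta'$ is centered, (8) gives a coupling with $\mathbb E\langle\zeta',Y\rangle\ge dk$. Draw $\zeta$ given $\zeta'$, conditionally independently of $Y$. Then $\mathbb E\langle\zeta,Y\rangle=\mathbb E\langle\zeta',Y\rangle\ge dk$. ∎

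## B Proofs for Section 4

Call $Y$ *admissible at time $t$* if it has the law of $z$ and is independent of $S_t$. It may be defined on an extension of the probability space. The target $z$ is itself admissible.

For every admissible $Y$, Assumption 1 gives

$$
h(Y\mid x^t,S_t)=h(z)-I(Y;x^t\mid S_t)\ge h(z)-bd\ln2. \tag{9}
$$

Since $Y$ and $z$ have the same second moment, we also have

$$
\mathbb E\|x^t-Y\|^2=V_t-2\,\mathbb E\langle x^t,Y-z\rangle. \tag{10}
$$

### B.1 Key lemma

**Lemma 2.** The potential (3) satisfies $0\le D_t\le V_t/2$ and inequality (4).

*Proof.* Taking $Y=z$ gives $D_t\ge0$, and (10) gives $D_t\le V_t/2$.

Fix $\epsilon>0$ and choose an admissible $Y$ with

$$
\mathbb E\langle x^t,Y-z\rangle\ge\max(0,D_t-\epsilon).
$$

Let $\pi$ be the conditional law of $Y$ given $(x^t,S_t)$. By Jensen's inequality and (9),

$$
\mathbb E\sqrt{\mathrm{EP}(\pi)}\ge\frac{\exp\big(h(Y\mid x^t,S_t)/d\big)}{\sqrt{2\pi e}}\ge\rho2^{-b}.
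$$

Set $\zeta=\bar g^t-g^t$. Its conditional law given $\mathcal F_t$ has spread at least $\sigma$, since spread is unchanged by a change of sign.

We now construct a vector $Y'$. Conditionally on $\mathcal F_t$, let $(\zeta,Y')$ be an optimal coupling of the conditional law of $\zeta$ with $\pi$. Concretely, sample $Y'$ given $(\mathcal F_t,g^t)$, independently of the fresh compression seeds. This leaves the law of the algorithm unchanged. Lemma 1 gives

$$
\mathbb E\langle\zeta,Y'\rangle\ge d\sigma\rho2^{-b}. \tag{11}
$$

The conditional law of $Y'$ given $\mathcal F_t$ is $\pi$, which depends only on $(x^t,S_t)$. Thus $(x^t,S_t,Y')$ has the same law as $(x^t,S_t,Y)$. In particular, $Y'$ has the law of $z$ and is independent of $S_t$. The seed $s_{t+1}$ is independent of $(S_t,Y')$, so $Y'$ is admissible at time $t+1$.

By (10) and the choice of $Y$, we have $\mathbb E\|x^t-Y'\|^2\le V_t$. Hence $\mathbb E\|Y'-z\|^2\le4V_t$. Assumption 2 and the Cauchy–Schwarz inequality give

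$$
\mathbb E\langle\bar g^t,Y'-z\rangle\le2LV_t. \tag{12}
$$

The fresh seeds are independent of $(\mathcal F_t,g^t,Y')$, so

$$
\mathbb E[x^{t+1}\mid\mathcal F_t,g^t,Y']=x^t-\gamma_t\bar g^t+\gamma_t\zeta.
$$

Also $\mathbb E\langle\zeta,z\rangle=0$, because $z$ is $\mathcal F_t$-measurable. Using (11) and (12), we obtain

$$
\begin{aligned}
D_{t+1}&\ge\mathbb E\langle x^{t+1},Y'-z\rangle\\
&=\mathbb E\langle x^t,Y'-z\rangle-\gamma_t\mathbb E\langle\bar g^t,Y'-z\rangle+\gamma_t\mathbb E\langle\zeta,Y'\rangle\\
&\ge D_t-\epsilon-2\gamma_tLV_t+\gamma_td\sigma\rho2^{-b}.
\end{aligned}
$$

Letting $\epsilon\to0$ proves (4). ∎

### B.2 Proof of Theorem 1

We have $h(z-x^t)\ge h(z\mid x^t,S_t)$. Thus (6) and (9) give the usual rate-distortion bound

$$
V_t\ge d\rho^24^{-b}. \tag{13}
$$

Since $x^0$ is deterministic, (6) also gives $V_0\ge d\rho^2$.

Put $a_t=\gamma_tL$ and $A=d\sigma\rho2^{-b}/L$. Then (4) reads

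$$
D_{t+1}\ge D_t+a_t(A-2V_t). \tag{14}
$$

Suppose that $\sum_ta_t=\infty$ and $\limsup_tV_t<A/2$. Then (14) implies $D_t\to\infty$, contradicting $D_t\le V_t/2$. This proves the asymptotic claim.

For the finite-time claim, note that a vector with spread at least $\sigma$ has second moment at least $d\sigma^2$, by Jensen's inequality and (6). Unbiasedness therefore gives

$$
V_{t+1}\ge\mathbb E\|x^t-z-\gamma_t\bar g^t\|^2+\gamma_t^2d\sigma^2\ge(1-a_t)_+^2V_t+\gamma_t^2d\sigma^2. \tag{15}
$$

Let $s\in\{0,\dots,T\}$ be the smallest index with $\sum_{t=s}^{T-1}a_t\le1/2$. Using (15) and $\prod(1-a_t)\ge1-\sum a_t$, we obtain

$$
V_t\le4V_T\qquad(s\le t\le T).
$$

There are three cases.

1. If $s=0$, then $V_T\ge V_0/4\ge d\rho^2/4$.

2. If $s>0$ and $a_{s-1}\ge1/4$, then (15) gives $V_s\ge d\sigma^2/(16L^2)$. Taking the geometric mean with (13) gives $V_s\ge A/4$. Hence $V_T\ge A/16$.

3. Otherwise, minimality of $s$ gives $\sum_{t=s}^{T-1}a_t>1/4$. Either $V_T\ge A/8$, or summing (14) yields
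$$
V_T/2\ge D_T-D_s\ge(A-8V_T)/4.
$$
In both cases $V_T\ge A/10$.

Together with (13), these bounds prove the theorem. ∎

### B.3 Proof of Proposition 1

Condition on $\mathcal F_t$. Put $v=x^t-z$ and $k^2=\|v\|^2+s^2$. Then

$$
g^t=\frac1n\sum_{j=1}^nr_ja_j,\qquad r_j=\langle a_j,v\rangle-e_j\sim\mathcal N(0,k^2).
$$

Its mean is $v$, so $L=1$.

Given $r=(r_1,\dots,r_n)$, the vector $g^t$ is Gaussian with covariance $\frac{\|r\|^2}{n^2}(I-vv^\top/k^2)$. The matrix in parentheses has determinant $s^2/k^2\le1$. By concavity of the logarithm,

$$
\mathbb E\ln(\|r\|^2/n)\ge\ln k^2+\mathbb E\ln\chi_1^2\ge\ln(k^2/4),
$$

where $\mathbb E\ln\chi_1^2=-1.270\ldots$. Since $h(g^t)\ge h(g^t\mid r)$,

$$
\mathrm{EP}(g^t)\ge\frac{k^2}{4n}\left(\frac{s^2}{k^2}\right)^{1/d}\ge\frac{s^2}{4n}.\qquad∎
$$

## C Proofs for Section 5

Throughout this appendix, $\eta=1-\lambda$.

### C.1 Proof of Theorem 2

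Condition on $x^t=x$, and let $J=\lambda B(x,\theta)+\eta B(x,x^*)\ge0$. Expanding the definitions gives

$$
\langle\nabla f(x)-\lambda\nabla f(\theta),x-x^*\rangle=R(x)-\lambda R(\theta)+J. \tag{16}
$$

Write $g^t=u+\eta\nabla f_\xi(x^*)$, where

$$
u=\lambda\big(\nabla f_\xi(x)-\nabla f_\xi(\theta)\big)+\eta\big(\nabla f_\xi(x)-\nabla f_\xi(x^*)\big).
$$

Convexity of the squared norm and Assumption 3 give $\mathbb E\|u\|^2\le2\mathcal LJ$. Consequently,

$$
\begin{aligned}
\gamma\,\mathbb E\|g^t\|^2&\le4\gamma\mathcal LJ+2\gamma\eta^2\sigma_*^2\le J+2\gamma\eta^2\sigma_*^2,\\
\delta\,\mathbb E\|g^t\|_1&\le\delta\sqrt{2d\mathcal LJ}+\eta\delta\sigma_1\le J+\tfrac12\delta^2d\mathcal L+\eta\delta\sigma_1.
\end{aligned}
$$

By unbiasedness, (5) and (16),

$$
\begin{aligned}
\mathbb E\|x^{t+1}-x^*\|^2
&\le\|x-x^*\|^2-2\gamma\big(R(x)-\lambda R(\theta)+J\big)+\gamma^2\mathbb E\|g^t\|^2+\gamma\delta\,\mathbb E\|g^t\|_1\\
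&\le\|x-x^*\|^2-2\gamma R(x)+2\gamma N(\lambda).
\end{aligned}
$$

Taking expectations and summing proves the first claim. For the second, insert $R(x)\ge\frac\mu2\|x-x^*\|^2$ and iterate. ∎

### C.2 Proof of Proposition 2

A nonnegative $\mathcal L$-smooth function satisfies $\|\nabla K_\xi\|^2\le2\mathcal LK_\xi$. Write $k=K(x^t)$. Smoothness and (5) give

$$
\mathbb E[K(x^{t+1})\mid x^t]\le k-2\gamma\mu k+\frac{\mathcal L}{2}\left(2\gamma^2\mathcal Lk+\gamma\delta\sqrt{2d\mathcal Lk}\right).
$$

We have $\gamma^2\mathcal L^2k\le\gamma\mu k/2$, and

$$
\frac{\delta\mathcal L}{2}\sqrt{2d\mathcal Lk}\le\frac{\mu k}{2}+\frac{\delta^2d\mathcal L^3}{4\mu}.
$$

The conditional expectation is therefore at most $(1-\gamma\mu)k+\gamma\delta^2d\mathcal L^3/(4\mu)$. Iterating proves the claim. ∎

### C.3 Proof of Theorem 3

Let $z=x^*+\lambda e$, so that $g^t=x^t-z-\eta(\xi_t-x^*)$. Adding an independent vector cannot decrease entropy. Hence Assumption 2 holds with $L=1$, $\mathrm{EP}(z)\ge\rho^2$ and spread $\eta\sigma$. By unbiasedness,

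$$
\mathbb E[x^t\mid x^*,e]=\alpha_tz,\qquad\alpha_t=1-\prod_{s<t}(1-\gamma_s).
$$

**Lower bound.** Put $\alpha=\alpha_T$, $v=\mathbb E\|x^T-\alpha z\|^2/d$ and $E=\mathbb E\|x^T-x^*\|^2/d$. Since $\lambda^2\varepsilon\le\rho^2$,

$$
\begin{aligned}
E&=v+(1-\alpha)^2\rho^2+\alpha^2\lambda^2\varepsilon\ge\lambda^2\varepsilon/2,\\
V_T/d&=v+(1-\alpha)^2(\rho^2+\lambda^2\varepsilon)\le2E.
\end{aligned}
$$

Theorem 1 and $\sigma2^{-b}\le\rho$ now give $E\ge\rho^24^{-b}/2$ and $E\ge\eta\sigma\rho2^{-b}/32$. Adding the three bounds, we obtain

$$
36E\ge\lambda^2\varepsilon+\eta\sigma\rho2^{-b}+\rho^24^{-b}.
$$

**Upper bound.** Use $Q_\delta$ with $0<\gamma\le\min(1/4,\delta/(2\sigma))$. Conditionally on $(x^*,e)$, apply Theorem 2 with distillation weight zero to the losses $\frac12\|x-\lambda\theta-\eta\xi\|^2$. Their expectation is minimized at $z$, and $\mu=\mathcal L=1$. This gives

$$
\mathbb E\|x^t-z\|^2\le(1-\alpha_t)\mathbb E\|z\|^2+dF,\qquad F=2\eta\delta\sigma+\delta^2/2.
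$$

It follows that

$$
\mathbb E\|x^t\|^2=\mathbb E\|x^t-z\|^2+(2\alpha_t-1)\mathbb E\|z\|^2\le d(\rho^2+\lambda^2\varepsilon+F). \tag{17}
$$

Choose $\delta=64\rho2^{-b}$. Then $\delta\sigma\le64\rho^2$, so the argument of the logarithm in (7) is at most

$$
2\pi e\left(\frac{130}{4096}\,4^b+\frac7{12}\right)\le0.55\cdot4^b+10\le4^b.
$$

Thus Assumption 1 holds. Finally,

$$
\limsup_t\frac1d\,\mathbb E\|x^t-x^*\|^2\le2F+2\lambda^2\varepsilon,
$$

which has the claimed order.

**Asymptotic constants.** Let $\lambda=0$. The lower constant $1/2$ is given by Theorem 1. For the upper constant, write $u_t=\mathbb E\|x^t-x^*\|^2/d$. By (5),

$$
u_{t+1}\le(1-\gamma)^2u_t+\gamma^2\sigma^2+\gamma\delta\left(\sqrt{u_t}+\sigma\sqrt{2/\pi}\right).
$$

Take $\delta\to0$ and $\gamma=o(\delta)$. We already know that $\limsup_tu_t\le F=\mathcal O(\delta)$. Taking upper limits in the recursion gives

$$
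\limsup_tu_t\le(1+o(1))\frac{\delta\sigma}{\sqrt{2\pi}}.
$$

By (7) and (17), some $\delta=(1+o(1))\sqrt{2\pi e}\,\rho2^{-b}$ satisfies the bit budget. This yields the constant $\sqrt e$. ∎

## D Proofs for Section 6

The coordinates evolve separately, so we work in one dimension.

### D.1 One generation

Condition on the teacher $\theta$ and number the steps $t=0,\dots,\tau-1$. Let $\eta_t=1-\lambda_t$ and $n_t=x^{t+1}-\mathbb E[x^{t+1}\mid\mathcal F_t]$. Then

$$
x^{t+1}-\theta=(1-\gamma_t)(x^t-\theta)-\gamma_t\eta_t(\theta-x^*)+n_t.
$$

Define $p_t=\prod_{s=t+1}^{\tau-1}(1-\gamma_s)$ for $-1\le t<\tau$, and set

$$
w_t=p_t\gamma_t\eta_t=\eta_t(p_t-p_{t-1}),\qquad W=\sum_{t=0}^{\tau-1}w_t\in[0,1].
$$

Let $U_t=\sum_{s<t}p_sn_s$, which is a martingale, and put $U=U_\tau$. The displacement $\Delta=x^\tau-\theta$ equals

$$
\Delta=-W(\theta-x^*)+U.
$$

Averaging over the teacher gives two expressions for the new error:

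$$
v_m=(1-W)^2v_{m-1}+\mathbb EU^2=(1-2W)v_{m-1}+\mathbb E\Delta^2. \tag{18}
$$

The sequence $p_t$ is nondecreasing and $w_t\le p_t-p_{t-1}$. By telescoping, the steps with $p_t<W/2$ have total weight at most $W/2$. Thus

$$
\sum_{t\in I}w_t\ge W/2,\qquad I=\{0\le t<\tau:p_t\ge W/2\}. \tag{19}
$$

**Lemma 3.** For every step,

$$
\mathbb E\left[|n_t|\,\mathbf 1\{|n_t|\ge\delta/2\}\mid\mathcal F_t\right]\ge\gamma_t\eta_t\sigma/3.
$$

Consequently, $\mathbb EU^2\ge\frac{\sigma\delta}{6}\sum_tp_tw_t$.

*Proof.* Condition on $\mathcal F_t$. Since $\mathbb E[n_t\mid\xi_t]=\gamma_t\eta_t(\xi_t-x^*)$, Jensen's inequality gives $\mathbb E|n_t|\ge\gamma_t\eta_t\sigma\sqrt{2/\pi}$.

The variable $n_t$ is centered, so its positive and negative parts each have mean $\mathbb E|n_t|/2$. It takes values in a translate of $\delta\mathbb Z$, which has at most one point in $(-\delta/2,\delta/2)$. Therefore one of the two parts has no nonzero value below $\delta/2$. The first claim follows from $\sqrt{2\pi}<3$.

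This gives $\mathbb En_t^2\ge\gamma_t\eta_t\sigma\delta/6$. The second claim follows from orthogonality of martingale increments. ∎

**Lemma 4.** Conditionally on the teacher, $\mathbb E|U|\ge W\sqrt{\sigma\delta}/50$.

*Proof.* Assume $W>0$ and put $r=W\sqrt{\sigma\delta}$. We may assume $\mathbb E|U|\le r/2$. Let $\Phi(u)=u^2/(2r)$ for $|u|\le r$, and $\Phi(u)=|u|-r/2$ otherwise. This function is convex and $0\le\Phi(u)\le|u|$.

Since $\Phi''=1/r$ on $(-r,r)$, Taylor's formula gives, for $|u|\le r/2$,

$$
\Phi(u+v)-\Phi(u)-\Phi'(u)v\ge\frac1r\int_0^{\min(|v|,r/2)}(|v|-s)\,ds\ge\frac{|v|\min(|v|,r/2)}{2r}.
$$

Apply this with $u=U_t$ and $v=p_tn_t$. If $t\in I$ and $|n_t|\ge\delta/2$, then $\min(|v|,r/2)\ge W\delta/4$, using $\sigma\ge\delta$. The linear term has conditional mean zero. Lemma 3 therefore gives, for $t\in I$,

$$
\mathbb E\Phi(U_{t+1})-\mathbb E\Phi(U_t)\ge\frac{w_tW\sigma\delta}{24r}\,\mathbb P(|U_t|\le r/2).
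$$

For the other steps, the left side is nonnegative by convexity. Also $\mathbb E|U_t|\le\mathbb E|U|$, so Markov's inequality bounds the probability from below by $1-2\mathbb E|U|/r$. Summing and using (19), we obtain

$$
\mathbb E|U|\ge\mathbb E\Phi(U)\ge\frac r{48}\left(1-\frac{2\,\mathbb E|U|}{r}\right).
$$

Rearranging gives $\mathbb E|U|\ge r/50$. ∎

### D.2 Proof of Theorem 4

**Part (a).** If $\eta_t=\eta$, then $W=\eta(1-p_{-1})$. The steps with $p_t<1/2$ have total weight at most $\eta(1/2-p_{-1})_+\le W/2$. Hence $\sum_tp_tw_t\ge W/4$. By Lemma 3 and (18),

$$
v_m\ge(1-W)^2v_{m-1}+\frac{W\sigma\delta}{24}\ge(1-W)^2v_{m-1}+\big(1-(1-W)^2\big)\frac{\sigma\delta}{48}.
$$

The claim follows by induction.

**Part (b).** Suppose first that $W>1/2$. By (19), $\sum_tp_tw_t\ge W^2/4>1/16$. Lemma 3 and (18) give

$$
v_m\ge\sigma\delta/96\ge\sigma^{1/2}\delta^{3/2}/96.
$$

Now let $W\le1/2$ and condition on the teacher. Since $U=\Delta-\mathbb E\Delta$, we have $\mathbb E|U|\le2\mathbb E|\Delta|$. Since $\Delta\in\delta\mathbb Z$, we have $\Delta^2\ge\delta|\Delta|$. Lemma 4 therefore gives

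$$
\mathbb E\Delta^2\ge W\sigma^{1/2}\delta^{3/2}/100.
$$

By (18),

$$
v_m\ge(1-2W)v_{m-1}+2W\cdot\frac{\sigma^{1/2}\delta^{3/2}}{200}.
$$

Induction completes the proof.

**Part (c).** In each generation, first take $\lceil1/\gamma\rceil$ steps with $\lambda=0$ and $\gamma=\delta/(2\sigma)$. By (5), each step has conditional variance at most $\gamma^2\sigma^2+\delta^2/4=\delta^2/2$. The resulting point is

$$
x=x^*+\beta(\theta-x^*)+Z,
$$

where $0\le\beta\le1/2$, $\mathbb E[Z\mid\theta]=0$ and $\mathbb EZ^2\le\delta^2/(2\gamma)=\sigma\delta$.

Next put $q=\frac12\sqrt{\delta/\sigma}$, and take one step with $\lambda=1$ and step size $1-q$. This produces $Q_\delta(\theta+q(x-\theta))$. Hence

$$
v_m\le\big(1-q(1-\beta)\big)^2v_{m-1}+q^2\sigma\delta+\frac{\delta^2}{4}\le(1-q/2)v_{m-1}+\frac{\delta^2}{2}.
$$

It follows that $\limsup_mv_m\le\delta^2/q=2\sigma^{1/2}\delta^{3/2}$. ∎

## E Limitations

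- Theorem 1 concerns unbiased compression of the iterates. It does not cover biased rounding, master weights, error-feedback buffers or high-precision averaging.
- The separation is at a fixed batch size, and gradients are computed exactly before the weights are compressed.
- If the teacher's weights are available and the architectures agree, rounding those weights also gives a second-order error. Distillation needs only the teacher's outputs.
- The matching bounds in Theorems 3 and 4 are proved for the Gaussian mean problem. Theorem 4 also assumes a fixed grid, warm starts and deterministic schedules.
- The results are theoretical, and we report no experiments.
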